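# Choosing the IV-LASSO First Stage by Exact Mean Squared Error: Arbitrary Dictionaries and Post-Selection Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Navjeevan and Salahub (2026) rank IV-LASSO implementations by an approximate mean squared error, under sparsity, eigenvalue and beta-min conditions. This paper removes those conditions and replaces the approximate MSE by the exact one. With Gaussian errors, the exact MSE has a finite-sample second-order expansion for arbitrary dictionaries and any degree of endogeneity. The feasible rule of Ma et al. still minimizes their criterion over growing lists of candidates. However, the estimator it selects need not have optimal MSE, even under their assumptions: with $J$ candidates its excess MSE can be too large by a factor of order $\log J$. We construct a feasible rule whose exact excess MSE, including the effect of selection, matches the smallest value of the criterion. The leading-order expansion and the feasible criterion extend to a class of non-Gaussian errors.

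## 1 Introduction

**Setup.** In the homoskedastic linear IV model, the efficient instrument is the conditional mean of the endogenous regressor. Belloni et al. (2012) estimate it by LASSO, which requires a dictionary and a penalty. All choices that fit well enough share one limiting distribution, so they must be compared at second order.

**Existing selection rules.** Cross-validation and plug-in penalties are aimed at the first stage. Ma, Navjeevan and Salahub (2026), hereafter MNS, aim at the structural estimate. They derive an approximate MSE (AMSE) criterion $S_c$ and a feasible choice $\hat c$ with $S_{\hat c}/\min_cS_c\to_p1$. To our knowledge this is the best available result. It leaves three gaps.

- It assumes approximate sparsity, restricted and sparse eigenvalue bounds, a partial beta-min condition, penalties of at least plug-in size, strong identification, nonzero endogeneity and a fixed number of candidates.
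- Its remainder is small only in probability, so it does not rank exact MSEs.
- The quantity $S_{\hat c}$ treats $\hat c$ as if it had been fixed in advance. It is not the risk of the estimator that is reported.

**Contribution.** This paper addresses all three gaps.

- Theorem 1 expands the exact MSE with a finite-sample error bound and none of the conditions just listed. It extends the formula of Nagar (1959), constants included, to LASSO.
- Theorem 2 proves the MNS selection guarantee for arbitrary dictionaries and growing lists, which may contain inconsistent candidates.
- Proposition 1 shows that this guarantee does not carry over to the MSE of the selected estimator. Theorem 3 gives a rule for which it does.
- Theorem 4 treats the non-Gaussian errors of MNS, with a leverage condition in place of the sparsity, eigenvalue and beta-min conditions.

**Related literature.** Choosing instruments by higher-order MSE goes back to Donald and Newey (2001); see also Kuersteiner and Okui (2010) and Carrasco (2012). Hall et al. (1996) observed that screening instruments on sample relevance can harm IV estimates.

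Like MNS, we use the LASSO geometry of Tibshirani and Taylor (2012). Lemma 2(c) is a tail version of a variance bound of Bellec and Zhang (2021). The polar decomposition in Lemma 3 is the one behind Steiner formulas (McCoy and Tropp, 2014), and Yang et al. (2016) use a similar conditional law for selective inference. The rule in Section 4 borrows finite-difference degrees of freedom (Ye, 1998; Ramani et al., 2008) and exponential weights (Leung and Barron, 2006).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $P_V$ for the projection onto $V$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on constants in the assumptions. Other quantities may vary with $n\ge2$.

## 2 Theory and Infeasible Criterion

### 2.1 Framework

Condition on the instruments and stack the observations:
$$y=\beta x+\varepsilon,\qquad x=\Pi+v,\qquad H:=\|\Pi\|^2/n.$$
Candidate $c\in[J]$ is a nonrandom dictionary $Z_c\in\mathbb R^{n\times p_c}$ and penalty $\lambda_c>0$. Its fit and structural estimate are
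$$m_c=Z_c\hat\pi_c,\qquad \hat\pi_c\in\arg\min_\pi\tfrac1{2n}\|x-Z_c\pi\|^2+\lambda_c\|\pi\|_1,\qquad \hat\beta_c=\frac{y'm_c}{x'm_c},$$
with $\hat\beta_c=0$ if $m_c=0$. The equicorrelation columns are those with $|Z_{c,j}'(x-m_c)|=n\lambda_c$. Their rank is the effective dimension $d_c$, and $\bar d_c:=\mathbb E d_c$.

**Assumption 1 (Gaussian Sampling).**

(i) The pairs $(\varepsilon_i,v_i)$ are i.i.d. centered Gaussian, with standard deviations $\sigma_\varepsilon,\sigma_v$ and covariance $\sigma_{\varepsilon v}=\rho\sigma_\varepsilon\sigma_v$.

(ii) For a constant $C_0$, we have $\sigma_\varepsilon,\sigma_v\in[1/C_0,C_0]$, $|\beta|\le C_0$, $0<H\le C_0$ and $\lambda_c\ge n^{-C_0}$. Dictionary columns have norm at most $\sqrt n$.

Let $h_c=\mathbb E[\Pi'm_c]/n$ and $\mathcal A_c=\min_a\mathbb E\|m_c-a\Pi\|^2/n$. The MNS criterion is
$$S_c=\frac{\sigma_\varepsilon^2\mathcal A_c}{h_c^2}+\frac{\sigma_{\varepsilon v}^2\mathbb E[d_c^2+d_c]}{nh_c^2},$$
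with $S_c=\infty$ if $h_c=0$. To remove units, put
$$\mu=\frac{\|\Pi\|}{\sigma_v},\quad \kappa_c=\frac{h_c}H,\quad \mu_c=\kappa_c\mu,\quad A_c=\frac{n\mathcal A_c}{\sigma_v^2},\quad D_c^2=A_c+\rho^2\mathbb E[d_c^2+d_c].$$
Then $s_c:=HS_c/\sigma_\varepsilon^2=D_c^2/\mu_c^2$. Also put $L_c=\log(3p_c)$. The exact relative excess MSE of an estimator is
$$\mathcal R(\hat\beta):=\frac{\mathbb E[n(\hat\beta-\beta)^2]}{\sigma_\varepsilon^2/H}-1.$$
Lemma 1 shows that this is finite for IV-LASSO.

### 2.2 Infeasible Criterion

**Theorem 1 (Exact MSE Expansion).** *Under Assumption 1, there are $\epsilon_0,C>0$, depending only on $C_0$, with the following property. If*
$$\epsilon_c:=\frac{\sqrt{A_c}+\bar d_c+\log(3np_c)}{\mu_c}\le\epsilon_0,$$
*then*
$$\left|\mathcal R(\hat\beta_c)-\frac{A_c-1+\rho^2\mathbb E[(d_c-1)(d_c-2)]-(1+2\rho^2)\{2\kappa_c(\bar d_c-1)-3\kappa_c^2\}}{\mu_c^2}\right|\le C\epsilon_c^3 .$$

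**Corollary 1 (Infeasible Criterion).** *Suppose also that $|\rho|$ is bounded away from zero, $s_c\to0$, $D_c\to\infty$ and $\log^3(3np_c)=o(\mu_cD_c^2)$. Then*
$$\mathbb E[n(\hat\beta_c-\beta)^2]=\sigma_\varepsilon^2/H+S_c(1+o(1)).$$

The Gaussian assumptions of MNS imply these conditions. They make each fit consistent and, with probability tending to one, make $d_c$ comparable to a sparsity index that is $o(\sqrt n)$ and dominates $L_c$. Lemma 2 then gives $\mu_c\asymp\sqrt n$, $s_c\to0$ and $L_c=o(D_c)$. Their AMSE decomposition therefore holds with remainder identically zero.

Theorem 1 also covers $\rho=0$, which MNS exclude. There the term $-2\kappa_c\bar d_c$, absent from $S_c$, can be of leading order.

As a check, least squares on $d$ instruments whose span contains $\Pi$ has $A_c=d$ and $\kappa_c=1$. The numerator becomes Nagar's $4-d+\rho^2(d-3)(d-4)$.

### 2.3 Proof: LASSO Geometry

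In all proofs we rescale so that $\sigma_\varepsilon=\sigma_v=1$, and we drop $c$ where possible. Write $\varepsilon=\rho v+\sqrt{1-\rho^2}\,\eta$, with $\eta\sim N(0,I_n)$ independent of $v$. Put
$$e=\Pi/\mu,\qquad \xi=e'v,\qquad w^\perp=w-(e'w)e,\qquad T_c=\mu(\hat\beta_c-\beta).$$
Thus $\mathcal R(\hat\beta_c)=\mathbb ET_c^2-1$ and $\mu_c=\mathbb E[e'm_c]$.

Tibshirani and Taylor (2012) show that the residual $u=x-m(x)$ is the projection of $x$ onto the polyhedron $\mathcal K=\{u:\|Z'u\|_\infty\le n\lambda\}$. Hence $m$ is odd and
$$\|m(x)-m(\tilde x)\|^2\le(x-\tilde x)'\{m(x)-m(\tilde x)\}.\tag{1}$$
They also show that, for almost every $x$, the Jacobian of $m$ is the projection $P$ onto the span of the equicorrelation columns. It has rank $d$ and satisfies $Pm=m$.

**Lemma 1 (Existence of Moments).** *We have $0\le\mu_c\le\mu$ and $x'm\ge\|m\|^2$. For every event $F$, $\mathbb E[\max_cT_c^2\,1_F]\le n^C\,\mathbb P(F)^{1/2}$.*

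*Proof.* Oddness gives $\mu_c=\mathbb E\,e'\{m(\Pi+v)-m(v)\}$, which lies in $[0,\mu]$ by (1). The KKT conditions give
$$x'm=\|m\|^2+n\lambda\|\hat\pi\|_1\ge\|m\|^2+\sqrt n\,\lambda\|m\|.$$
Hence $|\hat\beta_c-\beta|\le|\beta|+\|\varepsilon\|/(\sqrt n\lambda_c)$ for all $c$. Apply Cauchy–Schwarz. ∎

Let $f=m-\mathbb Em$ and $W=v'f$. Stein's lemma gives $\mathbb EW=\bar d$, and the Gaussian Poincaré inequality gives $\mathbb E\|f\|^2\le\bar d$. Directly from the definitions,
$$A=\mathbb E\|m^\perp\|^2+\operatorname{Var}(e'm)=\|\mathbb Em^\perp\|^2+\mathbb E\|f\|^2,\qquad v'm^\perp=v'\mathbb Em^\perp+W-\xi\,e'f.\tag2$$

**Lemma 2 (Concentration).** *For $z\ge1$, with probability at least $1-C\exp(-z)$:*

(a) $|e'm-\mu_c|+\big|\|m^\perp\|-\sqrt A\big|\lesssim\sqrt z$ *and* $\|f\|\lesssim\sqrt{\bar d+z}$;

(b) $\|P_Vv\|\lesssim\sqrt{(j+1)L+z}$ *for all $j$ and all $V$ spanned by $e$ and $j$ columns of $Z$;*

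(c) $|d-\bar d|+|W-\bar d|\lesssim\sqrt{zL\bar d}+zL$.

The proof is in the appendix.

### 2.4 Proof: A Stein Identity Along the Fit

On $\{d\ge1\}$, where $m\ne0$ almost surely, write
$$r=\|m\|,\qquad\phi=m/r,\qquad t=v'\phi,\qquad X=x'\phi=r+u'\phi\ge r.$$
Moving $x$ in the direction $\phi$ changes the length of the fit but leaves $u$, $\phi$ and $d$ unchanged. We can therefore integrate by parts any number of times in that direction. Let $\mathrm{He}_j$ be the monic Hermite polynomials for the standard normal law.

**Lemma 3 (Radial Stein Identity).** *Let $F(r,u,\phi)$ vanish for $r$ near zero and be bounded, together with its first $j$ derivatives in $r$. Then*
$$\mathbb E[\mathrm{He}_j(t)F]=\mathbb E\big[r^{1-d}\partial_r^{\,j}(r^{d-1}F)\big].$$

*Proof.* The points that project into the relative interior of a face of $\mathcal K$ form the orthogonal sum of that relative interior and the normal cone of the face. The cone has dimension $d$. In polar coordinates on the cone, Lebesgue measure on this set is $r^{d-1}\,\mathrm dr\,\mathrm d\phi\,\mathrm du$.

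Since $v=u+r\phi-\Pi$, the density of $r>0$ given $(u,\phi)$ is proportional to $r^{d-1}\exp(-t^2/2)$, where $t=r+\phi'(u-\Pi)$. Now use $\mathrm{He}_j(t)\exp(-t^2/2)=(-\partial_r)^j\exp(-t^2/2)$ and integrate by parts. ∎

### 2.5 Proof: Completing the Expansion

*Proof of Theorem 1.* Let $\omega=m^\perp/e'm$, which depends only on $\phi$, and let
$$\Omega=\{e'm\ge\mu_c/2\ge\|m^\perp\|\}.$$
For $\epsilon_0\le1/4$, Gaussian concentration gives $\mathbb P(\Omega^c)\le2\exp(-\mu_c^2/32)$. We have $\mu_c\ge\log(3n)/\epsilon_0$ and $\epsilon\gtrsim n^{-1/2}$. So for small $\epsilon_0$, every term below that is supported on $\Omega^c$ has expectation $O(\epsilon^4)$. By Lemma 1 this includes $T^21_{\Omega^c}$.

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals zero below $1/4$ and one above $1/2$. Put
$$\chi=\chi_0(r/\mu_c)\,1\{e'\phi>0,\ \|\omega\|\le1\},\qquad\langle Y\rangle=\mathbb E[\chi(1+\|\omega\|^2)Y].$$
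Note that $\chi=1$ on $\Omega$. By Lemma 2(c), $\mathbb Ed^j\lesssim(\bar d+L)^j$ for fixed $j$. Lemma 3 with $F=\chi(1+\|\omega\|^2)X^{-i}$ therefore gives
$$\langle\mathrm{He}_j(t)X^{-i}\rangle=O(\epsilon^{i+j})\tag3$$
for fixed $i,j\ge0$. In particular, each moment of $t1_\Omega$ is bounded. The same lemma gives, up to $O(\epsilon^4)$,
$$\langle\mathrm{He}_2\rangle=\Big\langle\frac{(d-1)(d-2)}{r^2}\Big\rangle,\qquad\Big\langle\frac tX\Big\rangle=\Big\langle\frac{d-1}{rX}-\frac1{X^2}\Big\rangle.\tag4$$

Since $X=\mu e'\phi+t$, on the support of $\chi$ we have $\mu/X=(1+\|\omega\|^2)^{1/2}(1-t/X)$. Integrating out $\eta$ gives
$$\mathbb E[\chi T^2]=\big\langle(1+\rho^2\mathrm{He}_2)(1-t/X)^2\big\rangle.$$
Expand the square using
$$t(1+\rho^2\mathrm{He}_2)=(1+2\rho^2)t+\rho^2\mathrm{He}_3,$$
$$t^2(1+\rho^2\mathrm{He}_2)=1+2\rho^2+(1+5\rho^2)\mathrm{He}_2+\rho^2\mathrm{He}_4 .$$
By (3) and (4),
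$$\mathbb ET^2=\langle1\rangle+\rho^2\Big\langle\frac{(d-1)(d-2)}{r^2}\Big\rangle-(1+2\rho^2)\Big\langle\frac{2(d-1)}{rX}-\frac3{X^2}\Big\rangle+O(\epsilon^4).$$

On $\Omega$, each of $\|\omega\|$, $\mu_c/e'm-1$, $\mu_c/r-1$ and $\mu/X-1$ is $O(\epsilon)$ in every fixed $L^q$. This follows from Lemma 2(a) and the moments of $t$. By Hölder's inequality, at a cost of $O(\epsilon^3)$ we may replace $\langle1\rangle$ by $1+\mathbb E\|m^\perp\|^2/\mu_c^2$. At the same cost, in the other terms we may replace $r$ by $\mu_c$, $X$ by $\mu_c/\kappa_c$, and $\langle\cdot\rangle$ by $\mathbb E$.

Finally, $Pm=m$ implies $e'Pe\ge(e'\phi)^2\ge1-\|\omega\|^2$ on $\Omega$. The Poincaré inequality and Stein's lemma give
$$1\ge\operatorname{Var}(e'm)\ge(\mathbb E[\xi\,e'm])^2=(\mathbb E[e'Pe])^2\ge1-O(\epsilon^2).$$
Hence $\mathbb E\|m^\perp\|^2=A-1+O(\epsilon^2)$ by (2). ∎

*Proof of Corollary 1.* The numerator in Theorem 1 is $D^2+O(\bar d+1)$, and $\bar d\lesssim D\to\infty$. Also $\epsilon^3\lesssim s_c^{3/2}+\log^3(3np_c)/\mu_c^3=o(s_c)$. ∎

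## 3 Feasible Selection

Given a pilot $\check\beta$, let $\hat\sigma_\varepsilon^2=\|y-\check\beta x\|^2/n$ and $\hat\sigma_{\varepsilon v}=x'(y-\check\beta x)/n$. The MNS rule $\hat c$ minimizes
$$\hat S_c=n\,\frac{\hat\sigma_\varepsilon^2\|m_c\|^2+\hat\sigma_{\varepsilon v}^2(d_c^2+d_c)}{(x'm_c)^2},$$
which is infinite for an empty fit. Their common centering term is $B_n=\hat\sigma_\varepsilon^2\{1/H-2\Pi'v/(nH^2)\}$.

**Theorem 2 (Feasible Selection for Arbitrary Dictionaries).** *Suppose Assumption 1 holds, $|\rho|$ is bounded away from zero, $\check\beta-\beta\to_p0$, and*
$$\min_cs_c\to0,\qquad\min_c\frac{D_c}{L_c\log(2J)}\to\infty.$$
*Then $S_{\hat c}/\min_cS_c\to_p1$. Moreover, $\max_{c\in\mathcal C}|\hat S_c-B_n-S_c|/S_c\to_p0$ for any nonrandom $\mathcal C\subseteq[J]$ with $\max_{c\in\mathcal C}s_c\to0$.*

### Proof: The Criterion as an Angle

Embed $\mathbb R^n$ in $\mathbb R^{n+1}$ by appending a zero. For $a>0$ and complexity measures $\hat k_c\ge0$, define
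$$N_c=\|(m_c,a\hat k_c)\|,\qquad\nu_c=(m_c,a\hat k_c)/N_c,\qquad\Gamma_c=x'\nu_c,\qquad\theta_c=\|\nu_c-e\|.\tag5$$
With $a=\hat a:=|\hat\sigma_{\varepsilon v}|/\hat\sigma_\varepsilon$ and $\hat k_c^2=d_c^2+d_c$, we have $\hat S_c=n\hat\sigma_\varepsilon^2/\Gamma_c^2$. The next lemma is deterministic.

**Lemma 4 (Common Centering).** *Suppose $0\le\mu_c\lesssim\mu$. Let $z\ge1$ and $\bar D_c>0$ satisfy $\min_c\bar D_c/\sqrt z\to\infty$ and $\min_c\bar D_c/\mu_c\to0$. Suppose that, uniformly in $c$,*
$$|\xi|+|e'm_c-\mu_c|\lesssim\sqrt z,\qquad|v'm_c^\perp|\lesssim\sqrt z\,\bar D_c,\qquad\|(m_c^\perp,a\hat k_c)\|=\bar D_c(1+o(1)).$$
*Then, uniformly in $c$,*
$$\Gamma_c=\mu+\xi-\tfrac12\mu\theta_c^2(1+o(1)).$$
*Moreover, $\theta_c\sim\bar D_c/\mu_c$ along any sequence of candidates for which either side tends to zero.*

*Proof.* Since $e'\nu_c=1-\theta_c^2/2$,
$$\Gamma_c=(\mu+\xi)(1-\theta_c^2/2)+v'm_c^\perp/N_c.$$
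We have $\theta_c\gtrsim\bar D_c/N_c$, so the last term is $O(\sqrt z\,\theta_c)$. The hypotheses imply $\mu/\sqrt z\to\infty$ and $N_c\lesssim\mu+\bar D_c$. Thus $\mu\theta_c\gtrsim\min(\mu,\bar D_c)$, which dominates $\sqrt z$. This proves the first claim.

The cotangent of the angle between $\nu_c$ and $e$ is $(1+o(1))\mu_c/\bar D_c+o(1)$, which proves the second. ∎

*Proof of Theorem 2.* Choose $z$ with $z/\log(2J)\to\infty$ and $\max_czL_c/D_c\to0$. Pilot consistency gives $\hat\sigma_\varepsilon\to_p1$ and $\hat a-|\rho|\to_p0$.

By Lemma 2(c) and a union bound, with probability tending to one $W_c$ and $(d_c^2+d_c)^{1/2}$ equal $\bar d_c+o(D_c)$ for all $c$. So does $(\mathbb E[d_c^2+d_c])^{1/2}$. Gaussian tails give $|\xi|\lesssim\sqrt z$ and $|v'\mathbb Em_c^\perp|\lesssim\sqrt{zA_c}$. By Lemma 2(a) and (2), Lemma 4 applies with $\bar D_c=D_c$.

Since $\hat c$ maximizes $\Gamma_c$, we get $\theta_{\hat c}\le(1+o(1))\min_c\theta_c\to0$. Hence $s_{\hat c}\le(1+o(1))\min_cs_c$. Uniformly over $\mathcal C$, we have $\xi^2/\mu^2=o(s_c)$ and
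$$H\hat S_c/\hat\sigma_\varepsilon^2=\mu^2/\Gamma_c^2=1-2\xi/\mu+s_c(1+o(1)).$$
The first two terms equal $HB_n/\hat\sigma_\varepsilon^2$. ∎

## 4 Risk After Selection

### 4.1 Minimizing the Criterion Is Not Enough

When candidates are nearly tied, the first-stage noise decides among them. That noise is correlated with the structural error, and the resulting cost is as large as the criterion itself.

**Proposition 1 (Cost of Selection).** *Fix $J\ge3$ and $0<|\rho|<1$. Let $U_{\max}$ be the maximum of $J$ independent standard normals. There are designs satisfying Assumptions 1–3 of MNS such that, for any pilot,*
$$\frac{\mathcal R(\hat\beta_{\hat c})}{\min_c\mathcal R(\hat\beta_c)}\to1+\rho^2(\mathbb EU_{\max}^2-1).$$

The limit is $1+\sqrt3\rho^2/(2\pi)$ for $J=3$ and grows like $2\rho^2\log J$.

*Proof.* Take $H=1$, $p=2\lceil\log n\rceil$ and $\pi^0=(1,\dots,1,2,\dots,2)'/\sqrt{5p/2}$, with $p/2$ entries of each kind. Choose $Z_c$ with $Z_c'Z_c=nI_p$ and $Z_c\pi^0=\Pi$, so that the spaces $\operatorname{col}(Z_c)\cap e^\perp$ are mutually orthogonal. Then $Z_c\mathbf 1=\sqrt{np/10}\,(3e+e_c)$ for orthonormal vectors $e_c\perp e$.

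Set $l=n^{0.45}$ and $\lambda_c=l\sqrt{10/(np)}$. The designs are orthonormal and represent $\Pi$ exactly, $\lambda_c$ exceeds the plug-in level, and $\sqrt p\,\lambda_c=o(\min_j\pi_j^0)$. The MNS assumptions therefore hold.

By Lemma 1 we may work on the event that $\|x\|^2\le9n$ and that $v$ and $\varepsilon$ have projections of norm at most $\log n$ on each $\operatorname{col}(Z_c)$. Its complement has probability smaller than every power of $n$. On this event $\hat a\le3$, all coefficients are selected, and $m_c=P_cx-l(3e+e_c)$. With $Y=\mu+\xi$ and $U_c=v'e_c$, Lagrange's identity gives
$$\Gamma_c^2=Y^2-\frac{l^2(Y-3U_c)^2}{(Y-3l)^2+(U_c-l)^2}+O(\log^2n).$$
The displayed function of $U_c$ has derivative $(6+o(1))n^{0.4}$. Thus $\hat c$ equals $c^\circ:=\arg\max_cU_c$, except with probability $O(n^{-0.4}\log^2n)$.

Put $\vartheta=l/(\mu-3l)\sim n^{-0.05}$. On the same event,
$$T_c=\varepsilon'e-\vartheta\,\varepsilon'e_c+O(n^{-1/2}\log^2n)=O(\log n).$$
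The variable $\varepsilon'e$ is independent of $(\varepsilon'e_c,U_c)_{c\le J}$. Hence $\mathcal R(\hat\beta_c)\sim\vartheta^2$, whereas
$$\mathcal R(\hat\beta_{\hat c})\sim\vartheta^2\,\mathbb E(\varepsilon'e_{c^\circ})^2=\vartheta^2(1-\rho^2+\rho^2\mathbb EU_{\max}^2).\qquad∎$$

### 4.2 A Rule with Optimal Risk

We smooth both the effective dimension and the choice among near-ties. Let $\Lambda=\log(3nJ\max_cp_c)$, and take any $K$ with $K/\Lambda\to\infty$, for example $K=\Lambda^2$. Draw $g\sim N(0,I_n)$ independently of the data and set
$$\hat k_c=K^5+\sqrt K\,g'\{m_c(x+g/\sqrt K)-m_c(x)\}.$$
This takes one extra LASSO fit per candidate, and $\hat k_c\ge K^5$ by (1).

Use these $\hat k_c$ in (5). Let $c_0$ maximize $\Gamma_c$, and let $\nu_c^-$ be $\nu_c$ with its last coordinate negated. Define
$$\Delta_c=\frac{\Gamma_{c_0}-\Gamma_c}{1+\Gamma_{c_0}},\qquad\delta_{cc'}=\|\nu_c-\nu_{c'}^-\|,\qquad\hat\tau=\max_{c,c'}\Big\{\delta_{cc'}-\frac{8(\Delta_c+\Delta_{c'})}{\delta_{cc'}}\Big\}.$$
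The scale $\hat\tau\ge\delta_{c_0c_0}>0$ measures the spread of the competitive candidates. Define probabilities
$$w_c(a)\propto\Big\{\exp(-K\Delta_c/\hat\tau^2)-\frac1{2J}\Big\}_+ .$$

The rule has two steps.

1. Take as pilot $\check\beta=\hat\beta_{c_0}$, computed with $a=1$. Form $\hat a$, setting it to one if it is zero or undefined.
2. Draw $\tilde c$ with probabilities $w_c(\hat a)$ and report $\hat\beta_{\tilde c}$.

Put $k_c=\bar d_c+K^5$, $\bar s_c=(A_c+\rho^2k_c^2)/\mu_c^2$ and $s=\min_c\bar s_c$.

**Theorem 3 (Post-Selection MSE Optimality).** *Suppose Assumption 1 holds and $|\rho|$ is bounded away from zero.*

(i) *If $s\to0$, then $\mathcal R(\hat\beta_{\tilde c})\le(1+o(1))s$.*

(ii) *If a minimizer $c^*$ of $S_c$ satisfies $s_{c^*}\to0$ and $D_{c^*}/K^5\to\infty$, then*
$$\mathbb E[n(\hat\beta_{\tilde c}-\beta)^2]=\frac{\sigma_\varepsilon^2}H+(1+o(1))\min_cS_c .$$

The expectation covers the data, the pilot and the randomization. Beyond Assumption 1, nothing is required of the other candidates. Their fits may be empty or may nearly interpolate $x$. Part (ii) applies to the designs of Proposition 1 with $K=\Lambda^2$. By convexity, $\sum_cw_c(\hat a)\hat\beta_c$ also satisfies (i).

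### 4.3 Proof: Structural Error Expansion

With $b_c=v'\omega_c$,
$$T_c=\frac{\rho(\xi+b_c)+\sqrt{1-\rho^2}\,\eta'(e+\omega_c)}{1+\varrho_c},\qquad\varrho_c=\frac{\xi+b_c}\mu.\tag6$$
Let $Q=(\rho^2\xi^2+1-\rho^2)(1-2\xi/\mu)$. Whenever $1+\varrho_c\gtrsim1$,
$$\mathbb E[T_c^2\mid v]=Q+2\rho^2\xi b_c+\rho^2b_c^2+(1-\rho^2)\|\omega_c\|^2+\mathrm{Rem}_c,\tag7$$
$$|\mathrm{Rem}_c|\lesssim(1+\xi^4)\big(|b_c|/\mu+\mu^{-2}\big)+(b_c^2+\|\omega_c\|^2)\min(1,|\varrho_c|).$$
To check the bound, use
$$|(1+\varrho)^{-2}-1|\lesssim\min(1,|\varrho|),\qquad|(1+\varrho)^{-2}-1+2\varrho|\lesssim\min(\varrho^2,|\varrho|),$$
and separate the cases $|b_c|\le|\xi|$ and $|b_c|>|\xi|$.

The main difficulty is the term $\xi b_c$. It has size $\sqrt s$, and its mean after selection must be shown to be $o(s)$.

A star will denote evaluation at $x+g/\sqrt K$. Let $V_c$ be the span of $e$ and the equicorrelation columns at both points. The next lemma is proved in the appendix.

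**Lemma 5 (Smoothed Dimension).** *We have $\sqrt K\|m^*-m\|\le\|P_{V_c}g\|$. If $K\ge L$ and $z\ge1$, then with probability at least $1-C\exp(-z)$,*
$$d^*\lesssim\bar d+zL,\qquad|\hat k-k|\lesssim(L/K)(\bar d+1)+\sqrt{zKL(\bar d+zL)}.$$

### 4.4 Proof of Theorem 3

The hypotheses of (ii) imply $s\le(1+o(1))s_{c^*}$, so assume $s\to0$ throughout. We repeatedly use
$$\mu\sqrt s\gtrsim K^5 .$$
Since $\mu\lesssim\sqrt n$, this also gives $K\le n$ and $s\gtrsim1/n$ for large $n$.

Rescaling to unit variances changes three constants in the rule by bounded factors: the step $K^{-1/2}$, the initial value of $a$, and the $1$ in the denominator of $\Delta_c$. None of the bounds below is affected. Fix a compact interval $I\subset(0,\infty)$ containing the initial value and a neighborhood of $|\rho|$. Steps 1–3 hold uniformly over $a\in I$.

**Step 1: Localization.** Fix a large constant $C_1$. Lemmas 2 and 5 with $z\asymp\Lambda$ give an event $G$, determined by $(v,g)$, with $\mathbb P(G^c)\le\exp(-C_1\Lambda)$. On $G$, for all $c$ and $c'$:

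- the bounds of Lemma 2 hold, and (b) also holds for $g$;
- $\hat k_c=k_c(1+o(1))$ and $d_c+d_c^*\lesssim k_c$;
- the projection of $v$ on $\operatorname{span}(e,\mathbb Em_c,\mathbb Em_{c'})$ has norm $O(\sqrt\Lambda)$.

Work on $G$. Lemma 4 applies with $\bar D_c^2=A_c+a^2k_c^2$. Writing $\theta=\theta_{c_0}$, it gives
$$\theta^2\asymp s,\qquad\Gamma_{c_0}\sim\mu,\qquad2\Delta_c=(1+o(1))\theta_c^2-(1+o(1))\theta^2.\tag8$$
Call $c$ *good* if $\theta_c\le3\theta$, and *active* if $w_c>0$. Let $\gamma_c$ be the last coordinate of $\nu_c$. Good candidates satisfy $\bar s_c\lesssim s$, $N_c\asymp\mu_c$ and $\gamma_c\asymp k_c/\mu_c\lesssim\sqrt s$. For all pairs,
$$\max(\|\nu_c-\nu_{c'}\|,\ \gamma_c+\gamma_{c'})\le\delta_{cc'}\le\theta_c+\theta_{c'}.$$
The definition of $\hat\tau$ also implies $\delta_{cc_0}\le\hat\tau+\sqrt{8\Delta_c}$.

Let $(c_1,c_2)$ attain $\hat\tau$. Since $\hat\tau>0$,
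$$8(\Delta_{c_1}+\Delta_{c_2})\le\delta_{c_1c_2}^2\le2(\theta_{c_1}^2+\theta_{c_2}^2).$$
By (8), $\theta_{c_1}^2+\theta_{c_2}^2\le(4+o(1))\theta^2$. So $c_1$ and $c_2$ are good, $\hat\tau\le3\theta$, and $\delta_{c_ic_0}\le2\delta_{c_1c_2}$ for $i=1,2$.

Every active $c$ has $\Delta_c\le(\Lambda/K)\hat\tau^2$. Therefore
$$\theta_c\sim\theta,\qquad\delta_{cc_0}\le2\hat\tau\qquad\text{for active }c.\tag9$$
At $a=|\rho|$, active candidates thus have $\bar s_c\sim s$.

**Step 2: Comparing good candidates.** Let $\alpha_c=\mathbb Em_c^\perp/\mu_c$ and $\zeta_c=\bar d_c/\mu_c$. Both are nonrandom. For good $c$, Lemma 2 and (2) give
$$\|\omega_c-\alpha_c\|+|b_c-\zeta_c-v'\alpha_c|\lesssim\Lambda\sqrt{k_c}/\mu_c\lesssim\Lambda K^{-5/2}\gamma_c.\tag{10}$$
Also $\|\alpha_c\|\lesssim\sqrt s$ and $|v'\alpha_c|+|b_c|\lesssim\sqrt{\Lambda s}$.

Near $e$, the vector $\omega_c$ is a Lipschitz function of $\nu_c$. Hence, for good $c$ and $c'$,
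$$\|\omega_c-\omega_{c'}\|+\|\alpha_c-\alpha_{c'}\|+\zeta_c\lesssim\delta_{cc'},\qquad|v'(\alpha_c-\alpha_{c'})|+|b_c-b_{c'}|\lesssim\sqrt\Lambda\,\delta_{cc'}.\tag{11}$$
Since $\Gamma_c=(1-\theta_c^2/2)(\mu+\xi+b_c)$, it follows that $\Delta_c\lesssim\sqrt s\,\delta_{cc_0}$ for good $c$.

**Step 3: Sensitivity of the weights.** The weights are locally Lipschitz in $(v,a)$. We consider three derivatives $\partial$, each with a factor $\varsigma$.

| Case | Derivative | $\varsigma$ |
|---|---|---|
| A | in $v$, along any unit vector $h$ | $\sqrt\Lambda/K^2$ |
| B | in $v$, along $h=e$ | $\sqrt{\Lambda s}/K^2$ |
| C | in $a$ | $1$ |

We claim that, almost everywhere on $G$,
$$|\partial w_c|\lesssim1\{c\text{ active}\}\,(w_c+1/J)\,K\varsigma\sqrt s/\hat\tau.\tag{12}$$

First we show $\|\partial\nu_c\|\lesssim\varsigma\gamma_c$ for good $c$, using $\partial\nu=(I-\nu\nu')\,\partial(m,a\hat k)/N$. Case C is immediate. In cases A and B, $\partial m=Ph$ and
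$$|\partial\hat k|=\sqrt K\,|g'(P^*-P)h|\lesssim\sqrt{K\Lambda k}\,\|(P^*-P)h\|\le k\sqrt\Lambda K^{-2}\|(P^*-P)h\|.$$
This settles case A.

For case B, the identities $Pm=m$ and $P^*m^*=m^*$ give
$$\|Pe-e\|\le\|m/N-e\|\le\theta_c,\qquad\|P^*e-e\|\le\theta_c+\|m^*-m\|/N\lesssim\sqrt s.\tag{13}$$
The last step uses $\|m^*-m\|\lesssim\sqrt k$, from Lemma 5. Thus both $\|(P^*-P)e\|$ and $\|(I-\nu\nu')Pe\|$ are $O(\sqrt s)$, which supplies the extra factor.

Next, $\nu_c'\partial\nu_c=0$ implies
$$\partial\Gamma_c=(\partial x)'\nu_c+\{\mu(e-\nu_c)+v\}'\partial\nu_c.$$
The first $n$ coordinates of $\partial\nu_c$ lie in the range of $P_c$, and $\|P_cv\|\lesssim\sqrt{\Lambda k_c}\lesssim\mu\sqrt s$. So the second term is $O(\mu\sqrt s\,\varsigma\gamma_c)$.

The first terms for $c$ and $c_0$ differ by at most $\delta_{cc_0}$ in case A, by $|\theta_c^2-\theta^2|/2\lesssim\sqrt s\,\delta_{cc_0}$ in case B, and by zero in case C. In every case,
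$$|\partial(\Gamma_{c_0}-\Gamma_c)|\lesssim\mu\varsigma\sqrt s\,\delta_{cc_0},\qquad|\partial\Gamma_{c_0}|\lesssim\mu\varsigma.$$
With the last bound of Step 2, this gives $|\partial\Delta_c|\lesssim\varsigma\sqrt s\,\delta_{cc_0}$ for good $c$.

Almost everywhere, the derivative of a maximum is that of a term attaining it. We have $|\partial\delta_{c_1c_2}|\lesssim\varsigma\sqrt s$, so the properties of $(c_1,c_2)$ in Step 1 give $|\partial\hat\tau|\lesssim\varsigma\sqrt s$. By (9), $|\partial(\Delta_c/\hat\tau^2)|\lesssim\varsigma\sqrt s/\hat\tau$ for active $c$.

The unnormalized weights sum to at least $1/2$, and $\partial w_c=0$ almost everywhere on $\{w_c=0\}$. This proves (12).

**Step 4: Removing the pilot.** Outside a further event of probability $\exp(-C_1\Lambda)$:

- the projection of $\eta$ on each $\operatorname{span}(e,m_c,m_{c'})$ has norm $O(\sqrt\Lambda)$;
- the sample second moments of $(\varepsilon,x)$ are within $O(\sqrt{\Lambda/n})$ of their means.

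By (6) and (11), good candidates then satisfy $|T_c|\lesssim\sqrt\Lambda$ and $|T_c^2-T_{c'}^2|\lesssim\Lambda\delta_{cc'}$. Applied to the pilot, the first bound gives $|\hat a-|\rho||\lesssim\sqrt\Lambda/\mu$.

Since $\sum_c\partial w_c=0$, (9) and case C of (12) give
$$\Big|\partial_a\sum_cw_cT_c^2\Big|=\Big|\sum_c(\partial_aw_c)(T_c^2-T_{c_0}^2)\Big|\lesssim K\Lambda\sqrt s.$$
Replacing $\hat a$ by $|\rho|$ therefore changes $\sum_cw_cT_c^2$ by $O(K\Lambda^{3/2}\sqrt s/\mu)=o(s)$. By Lemma 1, the exceptional events contribute $o(s)$ to its mean.

From now on $w_c=w_c(|\rho|)$, which does not depend on $\eta$. For active $c$ on $G$, the remainder in (7) is $O(\Lambda^{5/2}\sqrt s/\mu)=o(s)$. On $G$, all active candidates belong to the nonrandom set $\mathcal C=\{c:\bar s_c\le2s\}$.

For $c\in\mathcal C$, replace the denominator $e'm_c$ in $b_c$ by $\max(e'm_c,\mu_c/2)$. This changes nothing on $G$. Using $\mathbb EQ=1$ and (10),
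$$\mathcal R(\hat\beta_{\tilde c})=\mathbb E\sum_{c\in\mathcal C}w_c\big\{2\rho^2\xi b_c+\rho^2(\zeta_c+v'\alpha_c)^2+(1-\rho^2)\|\alpha_c\|^2\big\}+o(s).\tag{14}$$

Here and in Step 5, contributions from $G^c$ are negligible for the following reason. Everywhere, $N_c\gtrsim1$, $\|\nabla_v\hat k_c\|\le2\sqrt K\|g\|$, and $\delta_{cc'},\hat\tau\gtrsim1/(1+\|x\|)$. So all integrands and their gradients in $v$ are bounded by $\exp(C\Lambda)(1+\|v\|+\|g\|)^C$, with $C$ independent of $C_1$. Cauchy–Schwarz and a large $C_1$ make these contributions $o(1/n)$.

**Step 5: The selection terms vanish.** By Stein's lemma,
$$\mathbb E\sum_{\mathcal C}w_c\xi b_c=\mathbb E\sum_{\mathcal C}(\partial_ew_c)b_c+\mathbb E\sum_{\mathcal C}w_c\,\partial_eb_c.$$
On $G$ we may subtract $b_{c_0}$ inside the first sum. By (9), (11) and case B of (12), that sum is $O(s\Lambda/K)$.

For the second sum, $\partial_e(v'm_c^\perp)=v'(P_ce-e)^\perp$. This is $O(\sqrt{\Lambda k_cs})$ by (13) and Lemma 2(b). Hence, for active $c$,
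$$|\partial_eb_c|\lesssim\sqrt{\Lambda k_cs}/\mu_c\lesssim s\sqrt{\Lambda/k_c}=o(s).$$

Next put $F_c=(2\zeta_c+v'\alpha_c)\alpha_c$. Stein's lemma gives
$$\mathbb E\sum_{\mathcal C}w_c\{(\zeta_c+v'\alpha_c)^2-\zeta_c^2-\|\alpha_c\|^2\}=\mathbb E\sum_{\mathcal C}F_c'\nabla_vw_c.$$
By (9) and (11), $\|F_c-F_{c_0}\|\lesssim\sqrt{\Lambda s}\,\hat\tau$ for active $c$. Subtracting $F_{c_0}$ and using case A of (12) bounds the right side by $O(s\Lambda/K)+o(s)=o(s)$.

Thus (14) becomes
$$\mathcal R(\hat\beta_{\tilde c})=\mathbb E\Big[1_G\sum_{\mathcal C}w_c(\|\alpha_c\|^2+\rho^2\zeta_c^2)\Big]+o(s).$$
For active $c$, $\|\alpha_c\|^2+\rho^2\zeta_c^2\le\bar s_c\sim s$, which proves (i).

By (2) and Lemma 2(c), the same quantity equals $s_c+O(\Lambda k_c/\mu_c^2)=s_c+o(s)$. Hence $\mathcal R(\hat\beta_{\tilde c})\ge(1-o(1))\min_cs_c-o(s)$. Together with (i), this proves (ii). ∎

## 5 Non-Gaussian Extension

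We use the error class of MNS.

**Assumption 2 (Non-Gaussian Sampling).** Assumption 1(ii) holds and $\max_i|\Pi_i|\le C_0$. The pairs $(\varepsilon_i,v_i)$ are i.i.d. and centered, with a fixed law, finite fourth moments and $\rho\ne0$. The mean of $\varepsilon_i$ given $v_i$ is linear and its conditional variance is constant. Finally, $v_i$ is the image of a standard normal under a $C^2$ map whose derivative lies between two positive constants.

With unit variances, let $\tau(t)=\int_t^\infty w\,p_v(w)\,\mathrm dw/p_v(t)$ be the Stein kernel of the density $p_v$. Put $\mathsf T=\operatorname{diag}(\tau(v_i))$. MNS show that $\tau$ lies between two positive constants and that $\mathbb E\mathsf T=I$. They also show that, for Lipschitz $F$ with Jacobian $DF$,
$$\mathbb E[v'F]=\mathbb E\operatorname{tr}(\mathsf T\,DF),\qquad\mathbb E\{v'F-\operatorname{tr}(\mathsf T\,DF)\}^2=\mathbb E[F'\mathsf TF]+\mathbb E\operatorname{tr}\{(\mathsf T\,DF)^2\}.\tag{15}$$
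Let $d_c^\tau=\operatorname{tr}(\mathsf TP_c)$.

**Theorem 4 (Non-Gaussian Extension).** *Suppose Assumption 2 holds, $J$ is fixed and $\mu^2/\log n\to\infty$. Suppose each candidate has $s_c\to0$, $L_c=o(D_c)$ and $\kappa_c\asymp1$.*

(i) *For arbitrary dictionaries, $\mathcal R(\hat\beta_c)=\{A_c+\rho^2(\mathbb Ed_c^\tau)^2\}/\mu_c^2+o(s_c)$.*

(ii) *If also $L_c\max_i(P_c)_{ii}\to_p0$ for each $c$, then $\mathcal R(\hat\beta_c)=s_c(1+o(1))$. With a consistent pilot, the conclusions of Theorem 2 hold.*

The leverages $(P_c)_{ii}$ are observable. With bounded dictionary entries and sparse eigenvalues bounded below, they are $O(d_c/n)$.

### Proof: Moments of the Fit

The vector $v$ is a Lipschitz image of a Gaussian. So the Poincaré inequality and Lemma 2(a)–(b) hold up to constants.

The vector $U=(\mathsf T-I)\Pi$ has independent, bounded, centered entries, so it also satisfies Lemma 2(b). Let $V$ be the span of $e$ and the equicorrelation columns, and put $Y=\|P_Vv\|+\|P_VU\|$. Then
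$$\mathbb EY^2\lesssim L(\bar d+1)=o(D^2).$$

Since $\nabla W=f+Pv$, the Poincaré inequality gives $\operatorname{Var}W=o(D^2)$. By (15), $\mathbb EW=\mathbb Ed^\tau\lesssim D$ and $\mathbb E(W-d^\tau)^2\lesssim\bar d$. Hence both $W$ and $d^\tau$ equal $\mathbb Ed^\tau+o(D)$ in $L^2$.

Define $\omega$ and $b$ with denominator $\max(e'm,\mu_c/2)$. The ratio of $\mu_c$ to this denominator is bounded and tends to one in probability. By (2), in $L^2$,
$$\omega=\alpha+o(\sqrt{s_c}),\qquad b=v'\alpha+\mathbb Ed^\tau/\mu_c+o(\sqrt{s_c}).\tag{16}$$
In particular, $(b^2+\|\omega\|^2)/s_c$ is uniformly integrable. Also $\|\alpha\|^2=A/\mu_c^2+o(s_c)$.

### Proof: The Cross Term

The event $\Omega^c$ has probability smaller than every power of $n$, and the moment bound in Lemma 1 still applies. On $\Omega$,
$$1+\varrho=x'm/(\mu\,e'm)\ge e'm/\mu\gtrsim1.$$
Formula (7) uses only the first two moments of $\varepsilon$ given $v$, so it holds here. Its remainder has mean $o(s_c)$, by (16) and $\mu\sqrt{s_c}\to\infty$. Since $\max_i|e_i|\lesssim1/\mu$, we also have $\mathbb EQ=1-2\rho^2\mathbb E\xi^3/\mu=1+O(\mu^{-2})$.

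It remains to bound $\mathbb E[\xi b]$. The first identity in (15), extended by truncation to polynomial growth, gives $\mathbb E[\xi b]=\mathbb E[(\mathsf Te)'\nabla b]$. Now $\mathsf Te=e+U/\mu$ and $\nabla(v'm^\perp)=m^\perp+Pv^\perp$, so
$$|(\mathsf Te)'\nabla(v'm^\perp)|\le Y\|Pe-e\|+(Y\|m^\perp\|+Y^2)/\mu.$$
Moreover $\mathbb E\|Pe-e\|^2\le\mathbb E\|m/\mu_c-e\|^2=A/\mu_c^2$. The right side of the display therefore has mean $o(D^2/\mu)$. Differentiating the denominator of $b$ contributes $O(\mathbb E|b|/\mu)$. Thus $\mathbb E[\xi b]=o(s_c)$, and (7) and (16) prove (i).

### Proof: Removing the Kernel

Apply Hoeffding's inequality to $\sum_i(\tau(v_i)-1)(P_B)_{ii}$, with a union bound over the spans $B$ of dictionary columns. This gives
$$|d^\tau-d|=O_p\Big((d+1)\sqrt{L\max\nolimits_iP_{ii}}\Big)=o_p(D).$$
Since $d\lesssim d^\tau$ and $(d^\tau/D)^2$ is uniformly integrable, the bound $o(D)$ also holds in $L^2$. Hence $\mathbb E[d^2+d]=(\mathbb Ed^\tau)^2+o(D^2)$, which proves the first claim of (ii).

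These bounds verify the hypotheses of Lemma 4 with probability tending to one, for $\bar D_c=D_c$ and $z\to\infty$ slowly. The proof of Theorem 2 then applies. ∎

## 6 Conclusion

The MNS criterion describes the exact MSE of IV-LASSO without sparsity, eigenvalue or beta-min conditions. Minimizing its feasible version finds a candidate with nearly the smallest criterion, but the selection step has its own second-order cost. Smoothing the choice removes that cost.

The post-selection result is proved for homoskedastic Gaussian errors and nonrandom candidates. The offset $K^5$ was chosen to simplify the proof and has not been calibrated for practical sample sizes.

## Appendix: Concentration Bounds

We use two standard facts about a function $F$ of a standard Gaussian vector (see Pisier, 1986). If $F$ is 1-Lipschitz, then $\mathbb P(F-\mathbb EF>t)\le\exp(-t^2/2)$. If $F$ is locally Lipschitz and $q\ge2$, then
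$$\|F-\mathbb EF\|_{L^q}\lesssim\sqrt q\,\|\nabla F\|_{L^q}.\tag{17}$$

*Proof of Lemma 2.* The three functions in (a) are 1-Lipschitz in $v$. By (2) and the Poincaré inequality, $A-2\le(\mathbb E\|m^\perp\|)^2\le A$. Together with $\mathbb E\|f\|^2\le\bar d$, this gives (a).

For (b), $\|P_Vv\|$ is 1-Lipschitz with mean at most $\sqrt{j+1}$. Take a union bound over the at most $p^j$ spaces for each $j$.

For (c), let $|\ell|\le1/2$. The map $v\mapsto v+\ell f(v)$ is a bi-Lipschitz bijection with Jacobian determinant $(1+\ell)^d$. Changing variables in the Gaussian integral gives
$$\mathbb E\big[(1+\ell)^d\exp(-\ell W-\ell^2\|f\|^2/2)\big]=1.$$
Since $\log(1+\ell)\ge\ell-\ell^2$,
$$\mathbb E\exp\{\ell(d-W)-\ell^2(d+\|f\|^2)\}\le1.$$

Let $M=\|d\|_{L^q}$. Using both signs of $\ell$ and part (a), for $0<\ell\le1/2$ we get
$$\|d-W\|_{L^q}\lesssim\ell(M+q)+q/\ell.$$
The choice $\ell=\frac12\sqrt{q/(M+q)}$ bounds this by $C\sqrt{q(M+q)}$.

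Next, (17) with $\nabla W=f+Pv$ and parts (a) and (b) give $\|W-\bar d\|_{L^q}\lesssim\sqrt{qLM}+qL$. Hence $M\le\bar d+C(\sqrt{qLM}+qL)$, so $M\lesssim\bar d+qL$. Substitute this back and apply Markov's inequality with $q=2z$. ∎

*Proof of Lemma 5.* The first claim follows from (1), because $m^*-m\in V_c$.

Let $\bar d(\sigma)$ be the mean effective dimension at $\Pi+\sigma v$, and put
$$F(\sigma)=\mathbb E[v'm(\Pi+\sigma v)]=\sigma\bar d(\sigma).$$
For $\sigma\ge1$, Lemma 2(b) gives
$$0\le F'(\sigma)=\mathbb E\|P(\Pi+\sigma v)\,v\|^2\lesssim L(F(\sigma)+1).$$
Grönwall's inequality at $\sigma^2=1+1/K$ yields $|\mathbb Ed^*-\bar d|\lesssim(L/K)(\bar d+1)$. Lemma 2(c), applied at this noise level, then bounds $d^*$.

Stein's lemma in $g$ gives $\mathbb E\hat k=K^5+\mathbb Ed^*$. The gradients of $\hat k$ in $v$ and $g$ are $\sqrt K(P^*-P)g$ and $\sqrt K(m^*-m)+P^*g$. Both have norm $O(\sqrt K\|P_{V_c}g\|)$. By (17), and Lemma 2(b) applied to $g$,
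$$\|\hat k-\mathbb E\hat k\|_{L^q}\lesssim\sqrt{qKL(\bar d+qL)}.$$
Markov's inequality with $q=2z$ completes the proof. ∎
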